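# The Optimal Coherence of Column Replacement with a Symmetric Primary Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Column replacement builds a sensing matrix from a fixed primary matrix $\mathbf A$ and an $N\times n$ pattern matrix. In this paper, its least possible coherence is determined asymptotically for $N\ll n\ll N^2$. The primary matrix has unit columns and is assumed to be symmetric: its columns are closed under negation and, in the complex case, under multiplication by a non-real root of unity. The least coherence is then $(1+o(1))\sqrt{w/N}$, where $w$ is the minimum weighted frame potential of $\mathbf A$. Consequently, the Welch bound is asymptotically attainable exactly when the columns of $\mathbf A$ can be weighted to form a tight frame. For fixed $\mathbf A$ and fixed accuracy, the pattern is generated deterministically in polynomial time for every sufficiently large $N$. For $n\gg N^2$, the least coherence is asymptotically at least $\sqrt{2w/N}$, so the quadratic range is sharp in order.

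## 1 Introduction

In Compressive Sensing, a sparse vector is recovered from its product with an $m\times n$ matrix $\mathbf C$, where $m\ll n$. If the columns $\mathbf c_x$ have unit norm, the coherence of $\mathbf C$ is
$$\mu_{\mathbf C}=\max_{x\ne y}|\langle \mathbf c_x,\mathbf c_y\rangle| .$$
The restricted isometry constant of order $k$ is at most $(k-1)\mu_{\mathbf C}$, so low coherence gives an easily checked recovery guarantee. It is limited by the Welch bound [1],
$$\mu_{\mathbf C}\ge\sqrt{\frac{n-m}{m(n-1)}}. \tag{1}$$

Many families attain (1) asymptotically. Examples come from Kerdock codes [2, 3], from character sums [4] and from a particular 8-ary constellation [5]. These constructions use alphabets chosen to fit the algebra.

Column replacement [6] instead starts from a given matrix and stacks its columns according to a pattern. Mohades and Kahaei [7] proposed it as a general way to resize sensing matrices, and compared it with the Kronecker product method of [8]. They bounded the resulting coherence through the Hamming distances of the pattern. Their bound never falls below the coherence of the primary matrix, however many rows are used. The same operation, known as code concatenation, has been compared with the Gilbert–Varshamov bound when the number of columns is exponential [9].

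For polynomially many columns and a symmetric primary matrix with $d$ rows, two simple patterns are available. A random pattern gives coherence $O(\sqrt{\log n/N})$. At suitable lengths, Kerdock signs applied to a single column give $1/\sqrt N$, which misses (1) by the factor $\sqrt d$. I know of no earlier result giving the optimal value for a general primary matrix.

In this paper, that value is found for every fixed symmetric primary matrix when $N\ll n\ll N^2$. It is given by a convex program, and the coherence of the primary matrix does not enter. The construction uses several known ideas:

- Kerdock's quadratic forms [2, 3];
- blocks with disjoint spectra, as in McFarland's difference sets [10];
- random packing in small steps, as in Rödl's method [11];
- spectral flattening by quadratic phases and packing, as in work on ultraflat polynomials [12, 13].

The main additional tools are Lemma 3, which handles primary matrices that are not tight, and Lemma 4, which prescribes the joint spectrum of many functions with values in an arbitrary symmetric vector alphabet.

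Section 2 contains the results, their proofs and examples. Section 3 concludes the paper. Two calculations are deferred to the appendices.

## 2 Construction of Optimal Pattern Matrices

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. Let $\mathbf A\in\mathbb K^{d\times q}$ have unit columns $\mathbf a_1,\dots,\mathbf a_q$, forming the set $\mathcal A$.

**Definition 1** [6]. For a pattern matrix $\mathbf P\in\{1,\dots,q\}^{N\times n}$, the $dN\times n$ matrix $\mathrm B(\mathbf P)$ is obtained by replacing each entry $i$ with $\mathbf a_i$. The least coherence of $N^{-1/2}\mathrm B(\mathbf P)$ over all such $\mathbf P$ is denoted by $\mu^*(N,n)$.

The known estimate is as follows.

**Theorem 1** [7]. *If distinct columns of $\mathbf P$ agree in at most $d_{\mathbf P}$ positions, then $N^{-1/2}\mathrm B(\mathbf P)$ has coherence at most $\big(d_{\mathbf P}+(N-d_{\mathbf P})\mu_{\mathbf A}\big)/N$.*

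**Definition 2.** The matrix $\mathbf A$ is *symmetric* if $\mathcal A=-\mathcal A$ and, when $\mathbb K=\mathbb C$, also $\mathcal A=\zeta\mathcal A$ for some non-real root of unity $\zeta$. For a probability distribution $\nu$ on $\mathcal A$, put $\mathbf S_\nu=\sum_{\mathbf a}\nu(\mathbf a)\mathbf a\mathbf a^*$, and define
$$w=\min_\nu\|\mathbf S_\nu\|_F^2=\min_\nu\sum_{\mathbf a,\mathbf b\in\mathcal A}\nu(\mathbf a)\nu(\mathbf b)\,|\langle\mathbf a,\mathbf b\rangle|^2 .$$

Any matrix becomes symmetric when the multiples of its columns by $\pm1$ (real case) or by $\pm1,\pm \mathrm i$ (complex case) are adjoined. This does not change $w$.

**Theorem 2.** *For every $\mathbf A$, $N\ge1$ and $n\ge2$,*
$$\mu^*(N,n)^2\ge\frac wN-\frac1n\qquad\text{and}\qquad \mu^*(N,n)^2\ge\frac{2w^2}{Nw+1}-\frac N{wn}.$$

**Theorem 3.** *Let $\mathbf A$ be symmetric and $\varepsilon>0$. There are $c>0$ and $N_0$, depending on $\mathbf A$ and $\varepsilon$, such that*
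$$\mu^*(N,n)\le(1+\varepsilon)\sqrt{w/N}\qquad\text{for all } N\ge N_0,\ \ 2\le n\le cN^2 .$$
*For fixed $\mathbf A$ and $\varepsilon$, such a pattern can be generated deterministically in time polynomial in $N$.*

Since $\operatorname{tr}\mathbf S_\nu=1$, one has $w\ge1/d$. Equality holds exactly when $\mathbf S_\nu=\mathbf I/d$ for some $\nu$, and such a matrix is called *scalable* [14]. The two theorems therefore give the main result.

**Corollary 1.** *Let $\mathbf A$ be fixed and symmetric. If $n/N\to\infty$ and $n/N^2\to0$, then*
$$\mu^*(N,n)=(1+o(1))\sqrt{w/N}.$$
*The ratio of $\mu^*$ to the Welch bound then tends to $\sqrt{dw}$, which equals $1$ if and only if $\mathbf A$ is scalable. If instead $N\to\infty$ and $n/N^2\to\infty$, then $\mu^*(N,n)\ge(1-o(1))\sqrt{2w/N}$.*

From now on, $\nu$ is a minimizer and $\mathbf S=\mathbf S_\nu$. The positive eigenvalues of $\mathbf S$, with multiplicity, are denoted by $\lambda_k$. The numbers $\theta_k=\lambda_k^2/w$ sum to $1$.

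The construction makes two columns interact, up to a small error, through at most one eigenvector of $\mathbf S$. The $k$th eigenvector serves about a fraction $\theta_k$ of the pairs, which equalizes the inner products.

### 2.1 Lower Bounds

The following argument adapts those of Welch [1] and Levenshtein [15].

*Proof of Theorem 2.* Let $\mathbf c_x$ be the normalized columns and $\mu$ their coherence. Put $\mathbf R=\frac1n\sum_x\mathbf c_x\mathbf c_x^*$ and $\rho=\|\mathbf R\|_F^2$. Each of the $N$ diagonal blocks of $\mathbf R$ equals $\mathbf S_{\nu'}/N$ for some $\nu'$. Hence
$$\frac wN\le\rho=\frac1{n^2}\sum_{x,y}|\langle\mathbf c_x,\mathbf c_y\rangle|^2\le\frac1n+\mu^2 ,$$
which is the first bound.

The derivative of $\|(1-t)\mathbf S+t\mathbf a\mathbf a^*\|_F^2$ at $t=0$ is nonnegative, so $\mathbf a^*\mathbf S\mathbf a\ge w$ for all $\mathbf a\in\mathcal A$. Thus $\mathbf D=\mathbf I_N\otimes\mathbf S$ satisfies $\mathbf c_x^*\mathbf D\mathbf c_x\ge w$. Let $\Pi$ be the orthogonal projection onto symmetric 2-tensors, and put
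$$\mathbf R_2=\frac1n\sum_x(\mathbf c_x\mathbf c_x^*)^{\otimes2},\qquad \mathbf Y=\Pi(\mathbf R\otimes\mathbf D)\Pi .$$
Then $\operatorname{tr}(\mathbf R_2\mathbf Y)\ge w\rho$ and $\|\mathbf R_2\|_F^2\le1/n+\mu^2\rho$. Moreover,
$$\|\mathbf Y\|_F^2=\tfrac14\left(\rho Nw+2\operatorname{tr}(\mathbf R^2\mathbf D^2)+(\operatorname{tr}\mathbf R\mathbf D)^2\right)\le\tfrac12\rho(Nw+1).$$
The Cauchy–Schwarz inequality gives $1/n+\mu^2\rho\ge2w^2\rho/(Nw+1)$. Divide by $\rho$ and use $\rho\ge w/N$. ∎

### 2.2 Packing Fourier Spectra

A *binary space* is a finite-dimensional coordinate space over $\mathbb F_2$, with characters $\chi_\alpha(t)=(-1)^{\alpha\cdot t}$. For a vector-valued function $f$ on a binary space $V$, put
$$\hat f(\alpha)=\frac1{|V|}\sum_t f(t)\chi_\alpha(t),\qquad \tilde f=|V|^{1/2}\hat f .$$
The functions $f$ and $\tilde f$ have the same mean square. The trace from a finite field to $\mathbb F_2$ is denoted by $\operatorname{Tr}$.

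**Lemma 1.** *Let $V\neq0$ be a binary space, $\Omega$ a finite set of slots, and $\Theta$ a random subset of $\Omega$. Let $\psi_i$ $(i\in I)$ be finitely many maps from subsets of $V$ to $\Omega$, called modes. Suppose that rates $x_i>0$ satisfy*
$$\sum_i x_i|\psi_i^{-1}(\omega)|<\Pr(\omega\in\Theta)\qquad(\omega\in\Omega). \tag{2}$$
*Let $\eta>0$ and $J=V^R$, with $R$ sufficiently large. Then there are sets $\Theta_j\subseteq\Omega$ $(j\in J)$ and, for each $i$, a list of $\lceil x_i|J|\rceil$ affine injections $\varphi:V\to J$, called copies of mode $i$, with the following properties.*

1. *The empirical law of the $\Theta_j$ is within $\eta$ of the law of $\Theta$ in total variation.*
2. *Say that a copy $\varphi$ of mode $i$ occupies the pairs $(\varphi(\alpha),\psi_i(\alpha))$, for $\alpha$ in the domain of $\psi_i$. Then every occupied pair $(j,\omega)$ has $\omega\in\Theta_j$ and is occupied only once.*

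The proof is given in Appendix A. If $\varphi(\alpha)=\mathbf M\alpha+j_0$, then the function
$$f_\varphi(t)=\chi_{j_0}(t)f(\mathbf M^Tt)=\sum_\alpha\hat f(\alpha)\chi_{\varphi(\alpha)}(t)$$
takes the values of $f$ up to sign. Thus a copy moves a spectrum without leaving a symmetric alphabet. The next lemma also rescales each coefficient by a chosen power of $2$.

**Lemma 2.** *Let $f_i$ be finitely many nonzero functions on a binary space $V\ne0$. Let $x_i>0$, and let $r_\alpha$ $(\alpha\in V)$ be integers. Suppose that $V$ is partitioned into layers, and that each layer $V'$ satisfies*
$$\sum_i x_i\sum_{\alpha\in V',\ \hat f_i(\alpha)\ne0}4^{-r_\alpha}<1. \tag{3}$$
*Then there are arbitrarily large binary spaces $G$, each with a quadratic form $Q_G$ and a power of two $\Lambda$, such that $\Lambda/|G|$ does not depend on $G$. For each $i$, there are $\lceil x_i\Lambda^2/|G|\rceil$ functions on $G$, called blocks of class $i$, with the following properties.*

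1. *A block of class $i$ has the form $g=(-1)^{Q_G+\ell_g}(f_i\circ h_g)$. Here $\ell_g$ is linear, and all fibres of $h_g:G\to V$ have equal size.*
2. *Each nonzero value of $|G|\hat g$ equals $\pm\Lambda2^{r_\alpha}\hat f_i(\alpha)$ for an index $\alpha$, called its source. At each frequency, at most one block has a nonzero value whose source lies in a given layer.*

*Proof.* Choose an integer $a$ such that $e_\beta=r_\beta+a\ge\dim V$ for all $\beta\in V$. Fix additive injections $\iota_\beta:V\to\mathbb F_{2^{e_\beta}}$. On the binary space $Z=\prod_\beta\mathbb F_{2^{e_\beta}}^2$, with points $z=(u_\beta,v_\beta)_\beta$, define
$$Q_\alpha(z)=\sum_\beta\operatorname{Tr}\big(\iota_\beta(\alpha+\beta)u_\beta v_\beta\big).$$
This is affine in $\alpha$, so $Q_\alpha=Q_0+\alpha\cdot H$ for a map $H:Z\to V$. The summand $\beta=\alpha$ vanishes, and all others are nondegenerate. Hence the Fourier coefficient of $(-1)^{Q_\alpha}$ at $\xi=(\xi_\beta)_\beta$ is $\pm2^{e_\alpha}|Z|^{-1/2}$ if $\xi_\alpha=0$, and is zero otherwise.

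Take as slots the pairs $(\alpha,\xi_\alpha)$, so that each $\alpha$ has $4^{e_\alpha}$ slots. For each $i$ and $\xi\in Z$, take the mode $\alpha\mapsto(\alpha,\xi_\alpha)$ on the support of $\hat f_i$, with rate $x_i4^a/|Z|$. For a slot belonging to $\alpha$, the left side of (2) equals
$$4^{-r_\alpha}\sum_{i:\ \hat f_i(\alpha)\ne0}x_i .$$
By (3), there are strictly larger numbers $p_\alpha$ which sum to $1$ on each layer. Form $\Theta$ by choosing one $\alpha$ in each layer with these probabilities and including all its slots.

Lemma 1 now gives at least $x_i4^a|J|$ copies belonging to each $i$. Discard any surplus. Put $G=J\times Z$ and $\Lambda=2^a|J||Z|^{1/2}$, so that $\Lambda^2/|G|=4^a|J|$. A copy $\varphi(\alpha)=\mathbf M\alpha+j_0$ of mode $(i,\xi)$ gives the block
$$\begin{aligned}g(t,z)&=\chi_{j_0}(t)\chi_\xi(z)(-1)^{Q_0(z)}f_i\big(\mathbf M^Tt+H(z)\big)\\&=\sum_\alpha\hat f_i(\alpha)\chi_{\varphi(\alpha)}(t)\chi_\xi(z)(-1)^{Q_\alpha(z)} .\end{aligned}$$
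The first expression proves property 1, because $\mathbf M^T$ is surjective. The second gives the values in property 2. A block is nonzero at the frequency $(j,\xi')$ with source $\alpha$ only if its copy occupies $(j,(\alpha,\xi'_\alpha))$. Since $\Theta_j$ involves one $\alpha$ per layer, property 2 follows. ∎

### 2.3 Generating the Weights

**Lemma 3.** *Fix $\varepsilon>0$ and a positive integer $\tau$. For arbitrarily large $L$ of the form $\tau4^r$, there are a binary space $U$ of dimension $O(\sqrt L)$, a quadratic form $Q$ on $U$, and probability distributions $W_k$ on $U$ with the following properties. Their supports are pairwise disjoint, each has size at most $L$, and*
$$\sum_k\sqrt{\theta_k}\,\Big|\sum_{\kappa\in U}W_k(\kappa)(-1)^{Q(\kappa)+\xi\cdot\kappa}\Big|\le\frac{1+\varepsilon}{\sqrt L}\qquad(\xi\in U). \tag{4}$$

*Proof.* Choose $\eta>0$ with $(1+\eta)^{3/2}=1+\varepsilon$. For an integer $M\ge2$, run a simple random walk from $1$. Stop it at $0$, at $M$, or after $D$ steps. Give each history $v$ at which the walk has not stopped its own sign variable $s_v$, which determines the next step. The final position is
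$$f=1+\sum_v s_v\prod_{u\text{ a proper prefix of }v}\frac{1\pm s_u}2 ,$$
where the signs are prescribed by $v$.

Regard $f$ as a function on a binary space. Its monomials are all distinct, because each nonconstant monomial determines its longest history. So every nonzero Fourier coefficient is plus or minus an integer power of $2$. Also, $0\le f\le M$ and $f$ has mean $1$, so its mean square is at most $M$. As $D\to\infty$, the density of its support tends to the probability $1/M$ of reaching $M$ before $0$. Fix $D$ so that this density is at most $(1+\eta)/M$.

Put $M_*=(1+\varepsilon)2^a/\sqrt\tau$, and let $M_k$ be the largest integer less than $M_*\sqrt{\theta_k}$. Take the integer $a$ so large that $M_k\ge2$ and $M_*\sqrt{\theta_k}\le(1+\eta)M_k$ for all $k$.

Construct $f_k$ as above with $M=M_k$, using disjoint sets of variables. The spectra of these functions meet only at $0$, where all of them equal $1$. Hence there are integers $r_\alpha$ with $2^{r_\alpha}|\hat f_k(\alpha)|=1$ whenever $\hat f_k(\alpha)\ne0$. Apply Lemma 2 with one layer and $x_k=\sqrt{\theta_k}/M_*$. Condition (3) holds by Parseval's identity, since $\sum_k x_kM_k<1$.

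Let $\mathcal B$ be the list of all blocks, and let $b_k$ be the number of blocks of class $k$. Define
$$U=G\times\mathbb F_2^{\mathcal B},\qquad Q(y,u)=Q_G(y)+\sum_{g\in\mathcal B}u_g\ell_g(y).$$
For a block $g$ of class $k$, with unit vector $e_g\in\mathbb F_2^{\mathcal B}$, put $W_k(y,e_g)=|g(y)|/(b_k|G|)$. Let $W_k$ vanish elsewhere. These are probability distributions with disjoint supports. For large $G$, each support has size at most
$$b_k|G|\,\frac{1+\eta}{M_k}\le\frac{(1+\eta)^3\Lambda^2}{M_*^2}=\frac{\tau\Lambda^2}{4^a}=:L .$$
Since $\Lambda/|G|$ is constant, $\dim U=O(\Lambda)=O(\sqrt L)$.

The inner sum in (4) is a signed sum of the numbers $\hat g(\xi_G)/b_k$ over the blocks of class $k$, where $\xi_G$ is the $G$-component of $\xi$. At most one block contributes among all classes. If its class is $k$, the left side of (4) equals
$$\frac{\sqrt{\theta_k}\,\Lambda}{b_k|G|}\le\frac{\sqrt{\theta_k}}{x_k\Lambda}=\frac{M_*}\Lambda=\frac{1+\varepsilon}{\sqrt L}.\qquad∎$$

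### 2.4 Generating the Inner Matrix

**Definition 3.** Let $\mathcal S=-\mathcal S$ be a nonempty finite subset of a real Euclidean space. Consider the laws of $s\tilde f(\alpha)$, where $f:V\to\mathcal S$, the dimension of $V$ is even and positive, and $\alpha\in V$ and $s\in\{\pm1\}$ are independent and uniform. A random vector is *attainable over $\mathcal S$* if its law is a limit of such laws in the quadratic Wasserstein distance.

This distance is the least root mean square difference over all couplings. Convergence in it is equivalent to weak convergence together with convergence of second moments [16, Theorem 6.9]. Complex spaces are regarded here as real spaces.

**Lemma 4.** *In the following statements, $s$, $s'$ and $h$ are uniform and independent of each other and of all other variables.*

1. *For any distribution on $\mathcal S$ invariant under negation, the centred Gaussian vector with the same covariance is attainable over $\mathcal S$.*
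2. *Let $v$ and $v'$ have the same attainable law and any joint distribution. Then $(sv,s'v')$ is attainable over $\mathcal S^2$.*
3. *Let $U$ be a binary space, and let $(v_u)_{u\in U}$ have a translation-invariant law, with $v_0$ attainable over $\mathcal S$. Then $(s\chi_h(u)v_u)_{u\in U}$, where $h\in U$, is attainable over $\mathcal S^U$.*

*Proof.* (1) Choose the values of $f$ independently from the given distribution. For $\alpha\ne\beta$, the pair $(\tilde f(\alpha),\tilde f(\beta))$ has the law of $2^{-1/2}(Y+Y',Y-Y')$. Here $Y$ and $Y'$ are independent normalized sums of $|V|/2$ samples. By the central limit theorem, this pair tends to two independent Gaussian vectors.

Chebyshev's inequality now shows that the empirical law of $\tilde f$ converges weakly, in probability, to the Gaussian law. Its second moment converges by Parseval's identity and the law of large numbers.

(2) By gluing couplings and passing to the limit, it suffices to treat $v=\tilde f(\alpha)$ and $v'=\tilde f(\alpha')$. Here $f:V\to\mathcal S$ is fixed and $(\alpha,\alpha')$ has uniform marginals. Apply Lemma 1 with
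$$\Omega=V\times\{0,1\},\quad \Theta=\{(\alpha,0),(\alpha',1)\},\quad \psi_i(\beta)=(\beta,i),\quad x_i=\frac{1-\eta}{|V|}\quad(i=0,1).$$
Write $\Theta_j=\{(\alpha_j,0),(\alpha'_j,1)\}$.

Let $Y$ be a binary space of size $|J|/|V|$. For each $i$, label the copies of mode $i$ by distinct elements of $Y$. Put $g_i(t,y)=f_\varphi(t)$ if $\varphi$ has label $y$, and put $g_i(t,y)=0$ for unused labels. Then
$$\tilde g_0(j,\xi)=\pm\tilde f(\alpha_j),\qquad \tilde g_1(j,\xi)=\pm\tilde f(\alpha'_j)$$
whenever the corresponding slot is occupied. Otherwise the coefficient is zero. For each mode, this happens for at most $\eta|J|$ values of $j$.

Fill the unused labels with a fixed element of $\mathcal S$. By Parseval's identity, this changes $\tilde g_i$ by a function of mean square $O(\eta)$.

Finally, introduce two new bits $z_1,z_2$. Multiply $g_0$ by $(-1)^{z_1z_2}$ and $g_1$ by $(-1)^{(z_1+1)z_2}$. The normalized transforms of these two factors are signs with a balanced ratio, so the relative sign of $\tilde g_0$ and $\tilde g_1$ becomes uniform. The domain has size $4|J|^2/|V|$, a power of $4$. Letting $\eta\to0$ proves the claim.

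(3) Use induction on $\dim U$, the case $U=0$ being immediate. Write $U=U'\oplus\{0,e\}$. The vectors $(s\chi_h(u)v_u)_{u\in U'}$ and $(s\chi_h(u)v_{u+e})_{u\in U'}$ have the same attainable law. Apply (2) to them. The new relative sign supplies the last coordinate of $h$. ∎

Now let $\mathbf A$ be symmetric and $0<\varepsilon\le1$. Take $L,U,Q,W_k$ from Lemma 3, and put
$$\mathcal S=L^{-1/2}\mathcal A^L\subset\mathbb K^{dL},\qquad \delta=\frac{\varepsilon}{|U|}\sqrt{\frac wL}.$$
For a tuple $b=(b_\kappa)_{\kappa\in U}$ of vectors in $\mathbb K^{dL}$, let $\|b\|^2=\sum_\kappa\|b_\kappa\|^2$. Define its *defect* by
$$\Delta(b)=\min\sum_{\kappa,\kappa'}\Big|\langle b_\kappa,b_{\kappa'}\rangle-\mathbf 1_{\kappa=\kappa'}\sum_k\rho_kW_k(\kappa+h)\Big| ,$$
where the minimum is over $h\in U$ and $0\le\rho_k\le(1+\varepsilon)\lambda_k$. The function $\Delta$ is continuous and even, and $\Delta(0)=0$.

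**Lemma 5.** *If $L$ is sufficiently large, there are a binary space $V$ of even dimension and a function $g:U\times V\to\mathcal S$ with the following property. For every $j\in V$, the tuple $b_\kappa(j)=|V|^{1/2}\hat g(\kappa,j)$ has defect at most $2\delta$.*

*Proof.* We first obtain small defect at most frequencies, and then remove the exceptions.

Averaging over the symmetries does not change $\mathbf S$. So $\nu$ may be assumed invariant under $-1$ and, in the complex case, under $\zeta$. In the latter case $\sum\nu(\mathbf a)\mathbf a\mathbf a^T=0$, because $\zeta^2\ne1$.

Let $v$ be the Gaussian vector associated with the product distribution $\nu^{\otimes L}$ on $\mathcal S$. In an eigenbasis of $\mathbf S$, it has independent components $v^{(k)}\in\mathbb K^L$. The entries of $v^{(k)}$ are independent with variance $\lambda_k/L$, and are circular in the complex case.

Let the variables $\rho_k$ be independent, with the laws of $\|v^{(k)}\|^2$. Independently, choose for each $k$ a uniformly random orthonormal system $(o_\kappa)$ in the $k$th copy of $\mathbb K^L$, indexed by the support of $W_k$. This is possible because that support has size at most $L$. Put $b^\circ_\kappa=\sqrt{\rho_kW_k(\kappa)}\,o_\kappa$ on these supports, and $b^\circ_\kappa=0$ elsewhere. Define
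$$v_u=\sum_\kappa\chi_\kappa(u)b^\circ_\kappa .$$
Then $v_0$ has the law of $v$. The family $(v_u)$ has a translation-invariant law, since translation only changes signs of the $o_\kappa$. By Lemma 4, $(s\chi_h(u)v_u)_u$ is attainable over $\mathcal S^U$. Its Fourier coefficients in $u$ form the tuple $b^\star=(sb^\circ_{\kappa+h})_\kappa$.

The defect of $b^\star$ is zero unless some $\rho_k>(1+\varepsilon)\lambda_k$. By the chi-square tail bound, this event has probability at most $de^{-\varepsilon^2L/8}$. Also, $\mathbb E\|b^\star\|^4\le3$. Put
$$\gamma=\frac\delta{5|U|},\qquad \Psi(b)=\big(1+4\|b\|^2/\gamma^2\big)\mathbf 1_{\Delta(b)\ge\delta}.$$
Since $\log(1/\gamma)=O(\sqrt L)$, the Cauchy–Schwarz inequality gives, for large $L$,
$$\mathbb E\,\Psi(b^\star)\le8\gamma^{-2}\sqrt d\,e^{-\varepsilon^2L/16}<1 .$$

Fix such an $L$. The function $\Psi$ is upper semicontinuous and has quadratic growth. Its expectation therefore stays below $1$ for all laws sufficiently close to that of $b^\star$. Hence there is a function $f:V_0\to\mathcal S^U$, with $\dim V_0$ even and positive, such that
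$$\sum_{\alpha\in V_0}\Psi(b^\alpha)<|V_0| . \tag{5}$$
Here $b^\alpha$ is the tuple of Fourier coefficients in $u$ of $\tilde f(\alpha)$.

Call $\alpha$ *bad* if $\Delta(b^\alpha)\ge\delta$, and *good* otherwise. If no index is bad, $f$ is the required function. Otherwise, put $r_\alpha=0$ for good $\alpha$. For bad $\alpha$, let $r_\alpha\le0$ be the largest integer with $2^{r_\alpha}\|b^\alpha\|\le\gamma$. Then $4^{-r_\alpha}\le\Psi(b^\alpha)$.

Apply Lemma 2 to $f$, with rate $1/|V_0|$ and with the good and bad indices as the two layers. Condition (3) holds for the bad layer by (5). It holds for the good layer because that layer is a proper subset of $V_0$.

For large $G$, the number of blocks is a power of $2$. Index them by a binary space $Y$, and regard them as one $\mathcal S^U$-valued function on $V=G\times Y$. This defines $g$. The size $|V|=\Lambda^2/|V_0|$ is a power of $4$, and each tuple $b(j)$ is a sum of terms $\pm2^{r_\alpha}b^\alpha$, at most one from each layer.

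Thus $b(j)=b'+b''$, with $\Delta(b')<\delta$ and $\|b''\|\le\gamma$. The first condition implies $\|b'\|^2\le1+\varepsilon+\delta\le4$. Therefore
$$\Delta(b(j))\le\delta+|U|(4\gamma+\gamma^2)\le2\delta.\qquad∎$$

### 2.5 Matrix Resizing

The objects constructed so far have fixed size. The following property of Kerdock forms, proved in Appendix B, turns them into quadratically many columns.

**Lemma 6.** *Let $Q'$ be a quadratic form on a binary space $Z$, and let $T$ be a sufficiently large power of $4$. There are at least $T^2/(8|Z|)$ pairs of maps $s_x:\{1,\dots,T\}\to\{\pm1\}$ and $\ell_x:\{1,\dots,T\}\to Z$ with the following property. For $x\ne x'$, the function*
$$K(z,z')=\frac1T\sum_t s_x(t)s_{x'}(t)\chi_z(\ell_x(t))\chi_{z'}(\ell_{x'}(t))$$
*either vanishes identically or has the form*
$$K(z,z')=\pm T^{-1/2}(-1)^{Q'(z)+\xi\cdot z}. \tag{6}$$
*The sign and the vector $\xi\in Z$ depend only on $x$, $x'$ and $z+z'$.*

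*Proof of Theorem 3.* Assume $\varepsilon\le1$. Fix a positive integer $\tau$, and take the objects of Lemmas 3 and 5. Since $\dim V$ is even, a nondegenerate quadratic form gives a function $\beta:V\to\{\pm1\}$ with $\hat\beta^2=1/|V|$. Apply Lemma 6 with
$$Z=U\times V\times V,\qquad Q'(\kappa,j,j')=Q(\kappa)+j\cdot j' .$$

Column $x$ consists of segments indexed by $(t,y,y')\in\{1,\dots,T\}\times V\times V$. If $\ell_x(t)=(u,v,v')$, the segment is
$$s_x(t)\,\beta(y'+v')\,g(u,y+v)\in\mathcal S .$$
Up to normalization, each segment stacks $L$ columns of $\mathbf A$. This defines a pattern with $N'=T|V|^2L$ rows. Its number of columns is at least a fixed positive multiple of $N'^2$.

Expand $g$ and $\beta$ in characters, and average over $t,y,y'$. For distinct normalized columns, this gives
$$\langle\mathbf c_x,\mathbf c_{x'}\rangle=\frac1{|V|^2}\sum_{\kappa,\kappa',j,j'}\langle b_\kappa(j),b_{\kappa'}(j)\rangle\,K\big((\kappa,j,j'),(\kappa',j,j')\big).$$
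Suppose that $K$ is not identically zero. Fix $e=\kappa+\kappa'$, so that the sign and $\xi$ in (6) are fixed. The sum over $j'$ then vanishes for all $j$ except one value $j_e$. Consequently, for some $\xi_e\in U$,
$$|\langle\mathbf c_x,\mathbf c_{x'}\rangle|\le\frac1{|V|\sqrt T}\sum_{e\in U}\Big|\sum_\kappa(-1)^{Q(\kappa)+\xi_e\cdot\kappa}\langle b_\kappa(j_e),b_{\kappa+e}(j_e)\rangle\Big| .$$

By Lemma 5, each term with $e\ne0$ is at most $2\delta$. For some $h\in U$, the term with $e=0$ is at most
$$2\delta+(1+\varepsilon)\sum_k\lambda_k\Big|\sum_\kappa W_k(\kappa+h)(-1)^{Q(\kappa)+\xi_0\cdot\kappa}\Big| .$$
Translating $\kappa$ by $h$ changes only the affine part of the exponent, so (4) applies. Since $\lambda_k=\sqrt{w\theta_k}$,
$$|\langle\mathbf c_x,\mathbf c_{x'}\rangle|\le\frac{2\delta|U|+(1+\varepsilon)^2\sqrt{w/L}}{|V|\sqrt T}\le(1+5\varepsilon)\sqrt{\frac w{N'}} . \tag{7}$$
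As $T$ varies, $N'$ takes all sufficiently large values of the form $\tau4^r$.

It remains to reach every $N$. Fix an integer $\tau_0\ge(48/\varepsilon)^2/w$. Every large $N$ can be written as
$$N=\tau4^r+R,\qquad \tau_0\le\tau<4\tau_0,\qquad 0\le R<N/\tau_0 .$$
Only finitely many values of $\tau$ occur. Thus (7) provides the first $\tau4^r$ rows for all $n\le cN^2$, with a common $c\in(0,1]$.

Fill the other $R$ rows with $\pm\mathbf a_1$, split into parts according to the binary expansion of $R$. On a part of length $2^l\ge N^{1/4}$, use the signs $(-1)^{\operatorname{Tr}F(t)}$ for $t\in\mathbb F_{2^l}$. Here each column receives a different polynomial $F=\sum_{i=0}^7\gamma_it^{2i+1}$ over that field. There are $2^{8l}\ge N^2$ such polynomials.

For a polynomial of odd degree $D$, the corresponding character sum has modulus at most $(D-1)2^{l/2}$ [17]. So this part contributes at most $14\cdot2^{l/2}$ to an unnormalized inner product. These contributions total at most $48\sqrt R$. The shorter parts are filled arbitrarily and contribute less than $2N^{1/4}$. For large $N$, the coherence is therefore at most
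$$\frac{(1+5\varepsilon)\sqrt{wN}+48\sqrt{N/\tau_0}+2N^{1/4}}N\le(1+7\varepsilon)\sqrt{\frac wN}.$$
Replacing $\varepsilon$ by $\varepsilon/7$ proves the bound.

For fixed $\mathbf A$ and $\varepsilon$, the objects of Lemmas 3 and 5 are finitely many fixed tables. The remaining steps use linear algebra and arithmetic in fields of size at most $N$, and take polynomial time. ∎

### 2.6 Case Study

In each example, the primary matrix is fixed and $N\ll n\ll N^2$.

**Example 1.** The $p^2\times p^3$ matrix of [7] is a union of $p$ orthonormal bases, so $w=1/p^2$. Its coherence is $1/p$, and the bound of Theorem 1 is at least $1/p$ for every pattern. After the multiples of its columns by $\pm1,\pm\mathrm i$ are adjoined, Corollary 1 gives coherence $(1+o(1))/(p\sqrt N)$. This asymptotically equals the Welch bound for $p^2N$ rows. Since $N$ must be large relative to $p$, this does not improve the example with $N=p$ in [7].

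**Example 2.** For $\mathbf A=[\mathbf I_d,-\mathbf I_d]$ over $\mathbb R$, one has $w=1/d$. The Welch bound is thus asymptotically attained by columns with exactly one nonzero entry in each group of $d$ rows, all of equal magnitude.

**Example 3.** Let $\mathcal A\subset\mathbb R^2$ consist of finitely many vectors $\pm(\cos\phi_l,\sin\phi_l)^T$. Let $D$ be the distance from $0$ to the convex hull of the points $e^{2\mathrm i\phi_l}$. The identity $\cos^2\phi=(1+\cos2\phi)/2$ gives $w=(1+D^2)/2$. The least coherence is therefore asymptotically $\sqrt{1+D^2}$ times the Welch bound.

## 3 Conclusion

For every fixed symmetric primary matrix, the least coherence of column replacement was determined asymptotically in the range $N\ll n\ll N^2$. It depends on the primary matrix only through its minimum weighted frame potential, and it meets the Welch bound exactly for scalable matrices.

The result is asymptotic. The proof gives a very large $N_0$ and a very small $c$, and no claim is made about small matrices.

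Some hypothesis on the primary matrix is necessary. If the convex hull of $\mathcal A$ has distance $D>0$ from the origin, then averaging the columns gives $\mu^*(N,n)\ge D^2-1/n$ for every $N$. The optimal constant is left open for non-symmetric primary matrices whose convex hull contains the origin.

## APPENDIX A

*Proof of Lemma 1.* Write $p_\omega=\Pr(\omega\in\Theta)$. Choose $y_i>x_i$ such that $D_\omega=\sum_iy_i|\psi_i^{-1}(\omega)|$ is still less than $p_\omega$ for all $\omega$. Put $\gamma=\min_\omega(p_\omega-D_\omega)$. Choose an integer $R_0$ with $|I||V|y_i/R_0\le\gamma^{|V|}$ for all $i$.

Call $(j,\omega)$ *available* if $\omega\in\Theta_j$ and the pair is unoccupied. For $h=0,\dots,R_0$, we construct a random configuration on $V^h$ which satisfies property 2 and the following conditions:

- the $\Theta_j$ are independent copies of $\Theta$;
- each $(j,\omega)$ is available with probability $p_\omega-hD_\omega/R_0$;
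- the expected number of copies of mode $i$ is $hy_i|V|^h/R_0$.

For $h=0$, take no copies. To pass from $h$ to $h+1$, place independent configurations on the slices $V^h\times\{v\}$, $v\in V$. For each $j\in V^h$, choose $i\in I$ and $b\in V$ uniformly and independently, and propose the copy $\varphi(\alpha)=(j,\alpha+b)$ of mode $i$. Proposals for different $j$ cannot conflict.

The pairs required by one proposal lie in distinct slices. They are therefore all available with a probability $\pi_i\ge\gamma^{|V|}$ which does not depend on $j$ or $b$. If they are available, accept the proposal with probability $|I||V|y_i/(R_0\pi_i)\le1$.

Each triple $(j,i,b)$ is then used with probability $y_i/R_0$, which gives the required expected counts. For each $i$, a given pair $((j,v),\omega)$ is required by exactly $|\psi_i^{-1}(\omega)|$ values of $b$. The corresponding events are disjoint, so its probability of being available falls by $D_\omega/R_0$. This completes the induction.

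For $R>R_0$, place independent configurations on the $|V|^{R-R_0}$ slices of $V^R$. As $R\to\infty$, the law of large numbers gives property 1 and at least $x_i|J|$ copies of each mode, with probability tending to $1$. Discard the surplus. ∎

## APPENDIX B

*Proof of Lemma 6.* Write $T=2^{l+1}$ with $l$ odd. Put $F=\mathbb F_{2^l}$ and $F_0=\ker\operatorname{Tr}$. The $\mathbb F_2$-valued quadratic form $\sigma(t)=\sum_{0\le i<j<l}t^{2^i+2^j}$ satisfies
$$\sigma(t+t')=\sigma(t)+\sigma(t')+\operatorname{Tr}(t)\operatorname{Tr}(t')+\operatorname{Tr}(tt'). \tag{B-1}$$
Since $\operatorname{Tr}(1)=1$, its restriction to $F_0$ is nondegenerate. Hence $\sum_{v\in F_0}(-1)^{\sigma(v)}=\pm2^{(l-1)/2}$, and $F_0$ contains an orthogonal sum of $(l-3)/2$ hyperbolic planes.

Write $Q'(z)=\sum_iz_iL_i(z)$ with linear forms $L_i$. For large $l$, place $(z_i,L_i(z))$ in the $i$th hyperbolic plane. This gives a linear injection $\iota:Z\to F_0$ with $\sigma(\iota z)=Q'(z)$.

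Let $x=(a,b)$, where $a\in F\setminus\{0\}$ and $b$ runs through coset representatives of $a\,\iota(Z)$ in $F$. There are $(2^l-1)2^l/|Z|\ge T^2/(8|Z|)$ such indices. Identify the $T$ positions with $(t,u)\in F\times\mathbb F_2$, and define
$$s_x(t,u)=(-1)^{\sigma(at)+u\operatorname{Tr}(at)+\operatorname{Tr}(bt)},\qquad z\cdot\ell_x(t,u)=\operatorname{Tr}(a\,\iota(z)\,t).$$
For $x'=(a',b')\ne x$, there are two cases.

**Case 1: $a=a'$.** The exponent in $K(z,z')$ is $\operatorname{Tr}\big((b+b'+a\,\iota(z+z'))t\big)$. This is a nonzero linear form by the choice of representatives, so $K=0$.

**Case 2: $a\ne a'$.** Summing over $u$ gives a factor $2$ and restricts $v=(a+a')t$ to $F_0$. There $\operatorname{Tr}(at)=\operatorname{Tr}(a't)$, so (B-1) gives
$$\sigma(at)+\sigma(a't)=\sigma(v)+\operatorname{Tr}(at)+\operatorname{Tr}(aa't^2).$$
The last two terms are $\mathbb F_2$-linear in $v$. Also,
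$$a\,\iota(z)+a'\iota(z')=(a+a')\iota(z)+a'\iota(z+z').$$
The whole exponent is therefore $\sigma(v)+\operatorname{Tr}((\iota z+v_0)v)$, where $v_0\in F_0$ depends only on $x$, $x'$ and $z+z'$. By (B-1), this equals $\sigma(v+\iota z+v_0)+\sigma(\iota z+v_0)$. Summing over $v\in F_0$ yields
$$K(z,z')=\pm\frac2T\,2^{(l-1)/2}(-1)^{\sigma(\iota z+v_0)}=\pm T^{-1/2}(-1)^{Q'(z)+\operatorname{Tr}(v_0\,\iota z)+\sigma(v_0)},$$
which has the form (6). ∎
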